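# Efficient small-memory combination functions reduce to counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combination expression in a relational Bayesian network may aggregate exponentially many values, and with arbitrary polynomial-time combination functions inference is known to be EXP-complete. We show that two conditions reduce aggregation to counting: the function is computable in polynomial time from the histogram of its arguments, and polynomially many bits of memory suffice to read the arguments one at a time. Every such function can be evaluated on a succinctly given multiset with a single #P query, even when the function is part of the input. For listed domains, bounded arity and outputs of finite precision, inference with $k$ nested levels of such functions is therefore complete for level $k+1$ of the counting hierarchy, just as with majority alone. Dropping either condition makes inference EXP-hard. One #P query also suffices for an exponentially long sum in any commutative semigroup given by a circuit, and for algebraic model counting over any semiring with polynomial-time operations whose sums and products have short encodings.

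*Keywords:* Relational Bayesian networks; Combination functions; Counting complexity; Algebraic model counting

## 1. Introduction

Relational Bayesian networks (RBNs) use combination functions to turn many values, one for each tuple of individuals, into a single probability [11]. The language leaves the choice of these functions to the modeler. Related formalisms are similarly open-ended. Causal independence models and aggregation parfactors accept any commutative and associative operator [15,22], and algebraic model counting accepts any commutative semiring [14].

Mauá and Cozman [17] determined the cost of particular choices. Maximization behaves like an existential quantifier, and a threshold applied to a mean behaves like a counting quantifier. For arbitrary functions they found two extremes. If combination functions run in time polynomial in their list of arguments, inference is EXP-complete. If whole probability formulas run in polynomial time, inference is no harder than in ordinary Bayesian networks. They asked for a restriction that admits arbitrary functions and still gives informative results. Behind this lies a more basic question: can a reasonable way of aggregating values be more powerful than counting them?

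In this paper we show that it cannot, for a broad meaning of "reasonable". We require that the function be computable in polynomial time from a histogram, with multiplicities written in binary. We also require that polynomially many bits suffice to remember what matters about the arguments read so far. Every commutative and associative operator given by a circuit meets both requirements. Our main result (Theorem 7) is that **any such function can be evaluated on an exponentially large, succinctly given multiset with one query to #P**.

The direct algorithm, which goes through the arguments in turn, uses polynomial space. When the order of the arguments matters, this bound is tight: building on Barrington's theorem [2], Cai and Furst [3] showed that a constant amount of memory already yields PSPACE-complete problems. Our result shows that commutative operators admit no such construction, however large their polynomial memory, unless $\mathrm{PSPACE}=\mathrm{P}^{\#\mathrm{P}}$.

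For RBNs we obtain the classification in Table 1, which answers the question of Mauá and Cozman. At each nesting level, our entire class of functions has the same inferential complexity as majority.

**Table 1.** Inference with combination functions given in the input, for listed domains and bounded arity. The last four rows also assume outputs of finite precision.

| Time polynomial in | Memory | Nesting level | Complexity of inference |
|---|---|---|---|
| argument list | unrestricted | bounded | EXP-complete [17] |
| argument list | polynomial | 1 | EXP-hard |
| histogram | unrestricted | 1 | EXP-hard |
| histogram | polynomial | at most $k$ | $\mathrm{C}_{k+1}\mathrm{P}$-complete |
| histogram | polynomial | unbounded | PSPACE-complete |

The closest earlier work is that of Eiter and Kiesel [6] on sums of products in semirings. For efficiently encoded commutative semirings they give a polynomial-space bound, and they obtain reductions to #P under further algebraic conditions. To our knowledge, polynomial space was the best general bound. We reduce it to one #P query using only bounds on time and on the size of encodings.

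A second related line shows that streaming algorithms which support deletions can be replaced by linear sketches [12,16]. Those arguments rely on subtraction, which combination functions lack: from $\max\{a,c\}=\max\{b,c\}$ one cannot conclude that $a=b$. Without deletions, Feldman et al. [7] turn a deterministic streaming algorithm for a total symmetric function into one that merges partial results. In our setting this again gives polynomial space. The main step of our proof replaces subtraction by borrowing from a small reserve of arguments.

Section 2 reviews RBNs and defines the memory of a combination function, and Section 3 collects facts about counting. The main theorem is proved in Section 4 and applied to inference in Section 5. Section 6 treats semigroups and semirings, and Section 7 lists limitations and open questions.

## 2. Relational Bayesian networks

### 2.1. Syntax and semantics

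We follow [11,17]. An RBN is an acyclic directed graph whose nodes are relation symbols. Each node $r$, of arity $|r|$, has a *probability formula* $F_r$ that has $|r|$ free logical variables and mentions only parents of $r$. A probability formula is one of the following:

- a rational number in $[0,1]$;
- an atom;
- a convex combination $F_1F_2+(1-F_1)F_3$;
- a combination expression $f\{F_1,\dots,F_t\mid Y_1,\dots,Y_j;\alpha\}$.

In the last case, $\alpha$ is a Boolean combination of equalities between logical variables, omitted when it is a tautology. The *combination function* $f$ maps finite multisets of rationals in $[0,1]$ to rationals in $[0,1]$. The *nesting level* of a formula is the largest number of combination expressions on a branch of its syntax tree.

Fix a finite domain $\mathcal D$, an interpretation $\mu$ of the relations, and values $a$ for the free variables. The value $F^\mu(a)$ is defined recursively, with atoms evaluating to 0 or 1. A combination expression applies $f$ to the multiset of all $F_i^\mu(a,b)$, where $1\le i\le t$ and $b\in\mathcal D^j$ is such that $(a,b)$ satisfies $\alpha$. This multiset can be exponentially larger than the formula. The network defines the distribution

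$$\mathbb P(\mu)=\prod_r\ \prod_{a\in r^\mu}F_r^\mu(a)\prod_{a\notin r^\mu}\bigl(1-F_r^\mu(a)\bigr).$$

### 2.2. The memory of a combination function

We write $A+B$ for the union of multisets, $cA$ for $c$ copies of $A$, and $|A|$ for size counted with multiplicity. The *histogram* of $A$ lists its distinct values with their multiplicities in binary. In this section and in Section 4, values may be arbitrary strings.

**Definition 1.** Let $f$ be a function on multisets, $U$ a finite set of values, and $L$ a positive integer. For multisets $A,B$ over $U$ of size at most $L$, write $A\equiv B$ if $|A|=|B|$ and

$$f(A+Z)=f(B+Z)\quad\text{for every multiset }Z\text{ over }U\text{ with }|A|+|Z|\le L.$$

We say that $f$ has *memory at most $n$* on $(U,L)$ if this equivalence relation has at most $2^n$ classes.

Equivalent multisets have the same value under $f$. They can also be exchanged in any context:

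$$A\equiv B\ \text{ and }\ |A|+|Z|\le L\quad\Longrightarrow\quad A+Z\equiv B+Z.\tag{1}$$

Suppose that a deterministic algorithm computes $f$ by reading its arguments once, keeping a state of $b$ bits between arguments. Two multisets of equal size that lead to the same state are equivalent, so the memory is at most $b+\log_2(L+1)$. This algorithm need not be efficient or known to us.

**Example 2.** Call $f$ *decomposable* if, on nonempty multisets,

$$f\{q_1,\dots,q_t\}=\mathrm{out}\bigl(\mathrm{in}(q_1)\oplus\dots\oplus\mathrm{in}(q_t)\bigr),$$

where $\oplus$ is commutative and associative on $\{0,1\}^b$ and all three maps are given by circuits. For $L=2^m$, the memory is at most $b+m+1$. Repeated doubling evaluates $f$ on a histogram in polynomial time.

Maximization is decomposable. So is *majority*, which tests whether the mean is at least $1/2$, provided the arguments share a known denominator. Other examples are the third largest distinct value, the test that the numerators have no common factor, and the test that the arguments, read as binary vectors, span the whole space. □

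## 3. The complexity of counting

We write FP for the polynomial-time functions. An oracle PH means an oracle from some fixed level of the polynomial hierarchy. Following Grove et al. [10], a function is *#P-easy* if it is computable in polynomial time from its input and the value of one #P function on that input. We use two classical results, both of which hold relative to any oracle.

**Theorem 3** (Stockmeyer [18]). *Every #P function can be approximated with relative error at most $\varepsilon$ by a deterministic algorithm with a $\Sigma_2^{\mathrm P}$ oracle, in time polynomial in the input length and $1/\varepsilon$.*

**Theorem 4** (Toda and Watanabe [19]). *Every function in $\#\mathrm P^{\mathrm{PH}}$ is #P-easy.*

We also use prefix search: if a property of polynomially long strings is decidable in PH, then the lexicographically first string with that property can be found in $\mathrm{FP}^{\mathrm{PH}}$.

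The counting hierarchy is given by $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{k+1}\mathrm P=\mathrm{PP}^{\mathrm C_k\mathrm P}$. For every oracle $O$, binary search gives $\mathrm{FP}^{\#\mathrm P^O}=\mathrm{FP}^{\mathrm{PP}^O}$. Deciding the truth of

$$\exists^{\ge q_0}\mathbf Y_0\ \exists^{\ge q_1}\mathbf Y_1\cdots\exists^{\ge q_k}\mathbf Y_k\ \varphi\tag{2}$$

is $\mathrm C_{k+1}\mathrm P$-complete under many-one reductions [20,21]. Here $\varphi$ is in 3-CNF, each $\mathbf Y_j$ is a block of Boolean variables, and the quantifier on $\mathbf Y_j$ asks for at least $q_j$ assignments, with $0\le q_j\le2^{|\mathbf Y_j|}$ written in binary. For unbounded $k$ the problem includes quantified Boolean formulas, so it is PSPACE-hard.

## 4. The complexity of evaluating a combination function

We first study a single aggregation, with no network around it.

**Input:** A circuit that maps each index $i\in\{0,1\}^m$ to a value $x_i$ or to the symbol $\bot$; a program for a function $f$ on multisets; an integer $n\ge1$ in unary.

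**Output:** $f(X)$, where $X$ is the multiset of all $x_i\ne\bot$.

Let $I$ be the set of indices with $x_i\neq\bot$, let $U=\{x_i:i\in I\}$, and let $L=2^m$. For $S\subseteq I$, let $[S]$ be the multiset of values indexed by $S$, so that $X=[I]$. Fix any constant $c$, and let $N$ be the input length. We adopt two assumptions.

**Assumption 5.** The program computes $f$ on every multiset over $U$ of size at most $L$ in time $(\ell+N)^c$, when given its histogram, of length $\ell$.

**Assumption 6.** The function $f$ has memory at most $n$ on $(U,L)$.

These are promises about the input. Our algorithms are clocked, and may answer arbitrarily when a promise fails.

**Theorem 7.** *Under Assumptions 5 and 6, computing $f(X)$ is #P-easy. If the circuit for the $x_i$ may query an oracle $O$, then $f(X)$ is computable in $\mathrm{FP}^{\#\mathrm P^O}$.*

The problem is #P-hard already for $f(X)=|X|$, so the bound is tight.

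The proof sets aside polynomially many arguments and assigns a short integer vector to each of the others. We show that the sum of these vectors determines $X$ up to equivalence. The vectors can be found within the polynomial hierarchy, and exact counting is needed only to add them up.

### 4.1. Testing equivalence

**Lemma 8.** *For multisets $A,B$ given as lists of indices, deciding whether $A\equiv B$ is in coNP.*

**Proof.** We first show that every class contains a multiset with at most $n$ distinct values. This pigeonhole argument is known from [4,8]. Order $U$, and take the member $Z$ of the class whose vector of multiplicities is lexicographically least. If $Z$ has more than $n$ distinct values, then two different sets $P,Q$ of these values are equivalent. Say that $P$ has the lexicographically smaller vector. By (1), $Z-Q+P$ is equivalent to $Z$. It is also smaller, a contradiction.

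Now suppose that $|A|=|B|$ and $f(A+Z)\ne f(B+Z)$. By (1), the inequality persists when $Z$ is replaced by an equivalent multiset. Hence inequivalence has a witness consisting of at most $n$ indices and their multiplicities. Assumption 5 lets us check the witness in polynomial time. □

### 4.2. Building a reserve

Say that $S\subseteq I$ *spans* an index $i\in I\setminus S$ if

$$\{x_i\}+[A]\equiv[B]\qquad\text{for some }A,B\subseteq S.\tag{3}$$

The halving argument in the next proof is the one used by Kane et al. [13] for inference dimension. Put $s=2n(m+1)$.

**Lemma 9.** *Every $J\subseteq I$ has a subset $S$ of size at most $s$ that spans all indices in $J\setminus S$.*

**Proof.** In any $T\subseteq I$, at most $n$ indices $i$ fail to be spanned by $T\setminus\{i\}$. Otherwise the set of these indices would have two different subsets $P,Q$ with $[P]\equiv[Q]$. By symmetry we may pick $i\in P\setminus Q$. Then (3) holds with $A=P\setminus\{i\}$ and $B=Q$, a contradiction.

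Suppose that $|J|\ge2n$. Choose uniformly a subset $T\subseteq J$ of size $2n$, and then $i\in T$. The probability that $T\setminus\{i\}$ fails to span $i$ is at most $1/2$. Conditional on $T\setminus\{i\}$, the index $i$ is uniform on the rest of $J$. So some set of $2n-1$ indices spans at least half of the others.

Put this set in $S$, and repeat on the indices that remain unspanned. After at most $m$ rounds fewer than $2n$ indices remain, and we add them all to $S$. □

Relation (3) lets us remove $x_i$ only when $[A]$ is present, and doing so consumes $[A]$. We therefore need spare copies of the spanning values. The multiset $X$ may contain each value only once, but we can create copies without leaving its equivalence class.

Put $R=2s+1$. A *reserve* is a triple $(G,C,K)$, where $G\subseteq C\subseteq I$, $|G|\le s$, $|C|\le(Rs+1)s$, and $K$ is a multiset over $U$, such that

- **(R1)** $G$ spans every index in $I\setminus C$;
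- **(R2)** $[C]\equiv K+R[G]$.

**Lemma 10.** *A reserve exists, and one can be found in $\mathrm{FP}^{\mathrm{PH}}$.*

**Proof.** Apply Lemma 9 to $I$ to obtain $S_1$, then to $I\setminus S_1$ to obtain $S_2$, and so on, until we have disjoint and possibly empty sets $S_1,\dots,S_{Rs+1}$. Let $C$ be their union and $G=S_{Rs+1}$. Then (R1) holds.

Every $g\in G$ is spanned by each of $S_1,\dots,S_{Rs}$. Assign $R$ of these sets to each $g$, using no set twice. If $S_j$ is assigned to $g$, choose $A,B\subseteq S_j$ with $\{x_g\}+[A]\equiv[B]$. By (1),

$$[S_j]=[B]+[S_j\setminus B]\equiv\{x_g\}+[A]+[S_j\setminus B].$$

Making all these replacements inside $[C]$ produces $R$ copies of $x_g$ for each $g\in G$. Let $K$ consist of everything else. This gives (R2).

Since $|K|\le|C|$, a reserve is described by polynomially many indices. By Lemma 8, both of its conditions are decidable in PH. Prefix search finds a reserve. □

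### 4.3. Exchanging arguments

Fix a reserve and let $J=I\setminus C$. If $J$ is empty, then $X=[C]$ is known explicitly. We assume in this subsection and the next that $J$ is nonempty.

Write $G=\{g_1,\dots,g_d\}$. For $u\in\mathbb N^d$, let $\langle u\rangle=\sum_j u_j\{x_{g_j}\}$. Let $\mathbf 1$ be the all-ones vector, and $\mathbf 1_A$ the indicator vector of $A\subseteq G$.

For $i\in J$, take the lexicographically first pair $A,B\subseteq G$ satisfying (3), and define

$$v_i=\mathbf 1_B-\mathbf 1_A\in\{-1,0,1\}^d,\qquad V=\sum_{i\in J}v_i.$$

The map $i\mapsto v_i$ is in $\mathrm{FP}^{\mathrm{PH}}$. The coordinates of each $v_i$ add up to 1, because equivalent multisets have equal size. If $u\ge\mathbf 1$ coordinatewise, then $\langle u\rangle$ contains $[A]$, so (1) gives

$$\{x_i\}+\langle u\rangle\equiv\langle u+v_i\rangle\tag{4}$$

whenever the two sides have size at most $L$. We also let $v_{g_j}$ be the $j$th unit vector, for which (4) is trivially true.

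We want to apply (4) exponentially many times without exhausting the reserve. The *Steinitz lemma* provides a suitable order. In the form proved by Grinberg and Sevast'yanov [9], it says that for any norm on $\mathbb R^d$, a finite list of vectors of norm at most 1 with sum zero can be ordered so that all partial sums have norm at most $d$. Eisenbrand and Weismantel [5] use it in a similar way in integer programming.

**Lemma 11.** *Let $(c_h)_{h\in J}$ be nonnegative integers, and suppose that $\rho=V-\sum_h c_hv_h$ satisfies $\|\rho\|_\infty\le d$. Then $X$ is equivalent to*

$$X'=K+\langle R\mathbf 1+\rho\rangle+\sum_{h\in J}c_h\{x_h\}.$$

**Proof.** Split $\rho=\rho^+-\rho^-$ into its positive and negative parts. Form two lists of indices:

- the *outgoing* list contains each $i\in J$ once, and $\rho^-_j$ copies of each $g_j$;
- the *incoming* list contains $c_h$ copies of each $h\in J$, and $\rho^+_j$ copies of each $g_j$.

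Attach the vector $v_i$ to each outgoing entry $i$, and $-v_i$ to each incoming entry $i$. The attached vectors sum to zero. Order all the entries together by the Steinitz lemma, so that the partial sums $p_0=0,p_1,\dots,p_T=0$ satisfy $\|p_t\|_\infty\le d$. Put

$$u_t=R\mathbf 1-\rho^-+p_t.$$

Since $R\ge2d+1$, we have $u_t\ge\mathbf 1$ for every $t$.

Let $M_t$ consist of $K+\langle u_t\rangle$, the values of the outgoing entries after position $t$, and the values of the incoming entries up to position $t$. By (R2),

$$M_0=K+R[G]+[J]\equiv[C]+[J]=X,$$

while $M_T=X'$.

If entry $t$ is an outgoing index $i$, then $M_t$ arises from $M_{t-1}$ by replacing $\{x_i\}+\langle u_{t-1}\rangle$ with $\langle u_{t-1}+v_i\rangle$. If it is incoming, then $M_t$ arises by replacing $\langle u_t+v_i\rangle$ with $\{x_i\}+\langle u_t\rangle$. Both replacements preserve size, so every $M_t$ has size $|X|\le L$. Hence $M_{t-1}\equiv M_t$ by (4) and (1). □

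The exponentially long ordering is used only in this proof. The algorithm never constructs it.

### 4.4. Choosing representatives before counting

To use Lemma 11, we need a few vectors $v_h$ whose nonnegative combinations include $V$. We could search for them after computing $V$, but that would take further queries. The next lemma finds them using only approximate counting. It relies on a basis of maximum volume, a classical device that also underlies barycentric spanners [1].

For $H\subseteq J$, let $\mathrm{cone}(H)$ be the set of nonnegative real combinations of the vectors $v_h$ with $h\in H$.

**Lemma 12.** *A set $H\subseteq J$ with $|H|\le2d^2$ and $V\in\mathrm{cone}(H)$ can be found in $\mathrm{FP}^{\mathrm{PH}}$.*

**Proof.** A *candidate* consists of a set $H\subseteq J$ with $|H|\le2d^2$ and vectors $W,z_1,\dots,z_e\in\mathbb Z^d$ with entries of absolute value at most $L$. We require that the $z_j$ form a basis of the linear span of $\{v_i:i\in J\}$, and that

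$$W+z_j\in\mathrm{cone}(H),\qquad W-z_j\in\mathrm{cone}(H)\qquad(1\le j\le e).$$

These conditions are decidable in PH, and they imply that $W$ lies in the same span.

Let $\lambda_j(v)$ be the $j$th coordinate of $v$ in this basis, and put

$$\alpha_j=\sum_{i\in J}\max\{\lambda_j(v_i),0\},\qquad\beta_j=\sum_{i\in J}\max\{-\lambda_j(v_i),0\}.$$

Then $\lambda_j(V)=\alpha_j-\beta_j$. By Cramer's rule, the $\lambda_j(v_i)$ have a common denominator that is computable in polynomial time from the candidate. After scaling by it, $\alpha_j$ and $\beta_j$ are $\#\mathrm P^{\mathrm{PH}}$ functions. Theorem 3 gives estimates $\tilde\alpha_j,\tilde\beta_j$ in $\mathrm{FP}^{\mathrm{PH}}$ with relative error at most $\varepsilon=1/(5d)$. We *accept* the candidate if, for all $j$,

$$\tilde\alpha_j+\tilde\beta_j\le2\qquad\text{and}\qquad|\tilde\alpha_j-\tilde\beta_j-\lambda_j(W)|\le\varepsilon.$$

*Every accepted candidate satisfies $V\in\mathrm{cone}(H)$.* The first test gives $\alpha_j+\beta_j\le2/(1-\varepsilon)\le4$. The second then gives $|\lambda_j(V-W)|\le5\varepsilon=1/d$. Thus $\sum_j|\lambda_j(V-W)|\le1$, so $V$ is a convex combination of the points $W\pm z_j$.

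*Some candidate is accepted.* Consider the set

$$\mathcal Z=\Bigl\{\sum_{i\in J}\sigma_iv_i:\sigma_i\in\{-1,1\}\Bigr\},$$

which has the same linear span as the $v_i$. Choose a basis $z_1,\dots,z_e\in\mathcal Z$ of that span whose parallelepiped has maximum volume. Replacing $z_j$ by $z$ multiplies the volume by $|\lambda_j(z)|$, so $|\lambda_j(z)|\le1$ for every $z\in\mathcal Z$. Choosing each $\sigma_i$ to match the sign of $\lambda_j(v_i)$ shows that $\alpha_j+\beta_j\le1$.

Each of the $2e$ vectors $V\pm z_j$ is a combination of the $v_i$ with coefficients in $\{0,2\}$. By Carathéodory's theorem for cones, each is a nonnegative combination of at most $d$ of the $v_i$. Let $H$ collect their indices, and take $W=V$. This is a candidate, and it passes both tests because $\alpha_j+\beta_j\le1$.

Acceptance is decidable in PH, so prefix search finds an accepted candidate. □

### 4.5. The single query

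**Proof of Theorem 7.** Let $\tau$ be a string that records the reserve of Lemma 10 and whether $J$ is empty. If $J$ is nonempty, $\tau$ also records the set $H$ of Lemma 12 and the vectors $v_h$ for $h\in H$. This string is computable in $\mathrm{FP}^{\mathrm{PH}}$.

For $1\le j\le s$, count the indices $i\in J$ for which the $j$th coordinate of $v_i$ is $1$, and separately those for which it is $-1$. Both counts are taken to be zero when $j>d$. These $2s$ counters determine $V$, and each is a $\#\mathrm P^{\mathrm{PH}}$ function of the input.

The class $\#\mathrm P^{\mathrm{PH}}$ contains the nonnegative integer functions in $\mathrm{FP}^{\mathrm{PH}}$, and it is closed under products of two functions and polynomially long sums. It therefore contains the function whose binary expansion is a leading 1, followed by $\tau$, followed by the counters in blocks of $m+1$ bits. By Theorem 4, one #P query gives us both $\tau$ and $V$.

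The rest takes polynomial time. If $J$ is empty, evaluate $f([C])$. Otherwise use linear programming to find a basic feasible solution of

$$\sum_{h\in H}y_hv_h=V,\qquad y_h\ge0.$$

It has at most $d$ nonzero entries. Put $c_h=\lfloor y_h\rfloor$ for $h\in H$, and $c_h=0$ elsewhere. The remainder $\rho=\sum_{h\in H}(y_h-c_h)v_h$ satisfies $\|\rho\|_\infty\le d$. Lemma 11 now gives a multiset $X'\equiv X$ whose histogram we can write down in polynomial time. Running the program on it returns $f(X')=f(X)$.

If the circuit queries an oracle $O$, the same argument applies with $\mathrm{PH}^O$ in place of PH, since Theorems 3 and 4 relativize. □

## 5. Inferential complexity of relational Bayesian networks

We now consider the following problem.

**Input:** An RBN, a domain $\mathcal D$, a ground atom $r(a)$, evidence $\mathcal E$ of positive probability assigning values to some ground atoms, and a rational $\gamma$.

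**Decision:** Is $\mathbb P(r(a)=1\mid\mathcal E)\ge\gamma$?

Whenever arity is bounded, we take the bound to be at least one.

### 5.1. RBNs with efficient small-memory combination functions

An expression with $t$ subformulas and $j$ bound variables has at most $t|\mathcal D|^j$ arguments, which we index by $m=\lceil\log_2(t|\mathcal D|^j)\rceil$ bits. We adopt:

**Assumption 13.** Each combination expression comes with a program for its function, an integer $n$ in unary, and a positive integer $\Delta$ in binary. For every interpretation and all values of the free variables, Assumptions 5 and 6 hold for the resulting multiset, with $N$ the length of the whole input. Moreover, the value of the expression is a multiple of $1/\Delta$.

The last condition, which we call *finite precision*, keeps probabilities polynomially long. It gives every formula $F$ a denominator $\mathrm{den}(F)$ that is common to all its values and has $O(N)$ bits. For a constant we take its denominator, for an atom 1, and for a combination expression $\Delta$. For a convex combination we take the product of the denominators of its three parts.

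We let the constant $c$ be large enough for the evaluation procedure of Example 2. Then the assumption admits maximization, majority, and every decomposable function with outputs of finite precision.

**Theorem 14.** *Suppose that the domain is given as a list, arity is bounded, and Assumption 13 holds. For every fixed $k\ge0$, inference with nesting level at most $k$ is $\mathrm C_{k+1}\mathrm P$-complete. With no bound on nesting, it is PSPACE-complete. In both cases hardness holds with majority as the only combination function.*

**Proof.** We begin with membership. An interpretation $\mu$ has polynomial length. We claim that $F^\mu(a)$ is computable in $\mathrm{FP}^{\mathrm C_j\mathrm P}$ for formulas of nesting level at most $j$. For $j=0$ this is rational arithmetic.

Consider a combination expression of level at most $j$, where $j\ge1$. Map an index to the value of the corresponding subformula at the corresponding tuple. Map it to $\bot$ if it encodes no such pair or the tuple violates the constraint. By induction, this map is computable in polynomial time with an oracle $O\in\mathrm C_{j-1}\mathrm P$. Theorem 7 evaluates the expression in

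$$\mathrm{FP}^{\#\mathrm P^O}\subseteq\mathrm{FP}^{\mathrm C_j\mathrm P}.$$

A formula of level at most $j$ is an arithmetic combination of constants, atoms and polynomially many such expressions. This proves the claim.

The integer $\Lambda=\prod_r\mathrm{den}(F_r)^{|\mathcal D|^{|r|}}$ has polynomial length. By the claim, $\Lambda\,\mathbb P(\mu)$ is a nonnegative integer computable in $\mathrm{FP}^{\mathrm C_k\mathrm P}$. Writing $\gamma=\gamma_1/\gamma_2$, the question becomes whether

$$\gamma_2\sum_{\mu\,\models\,\mathcal E\wedge r(a)}\Lambda\,\mathbb P(\mu)\ \ge\ \gamma_1\sum_{\mu\,\models\,\mathcal E}\Lambda\,\mathbb P(\mu).$$

This compares two $\#\mathrm P^{\mathrm C_k\mathrm P}$ functions, so it is decidable in $\mathrm{PP}^{\mathrm C_k\mathrm P}=\mathrm C_{k+1}\mathrm P$.

For unbounded nesting, perform the searches and counts of Section 4 by enumeration, with a recursive call whenever a value $x_i$ is needed. All values have $O(N)$ bits, and $m$ and $n$ are polynomial in $N$. So one polynomial in $N$ bounds the space used at every level of the recursion. There are at most $N$ levels, and the two sums above can also be accumulated in polynomial space.

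For hardness we adapt the reduction of [17, Theorem 17], starting from (2). Take $\mathcal D=\{0,1\}$ and a unary root relation $\mathsf{one}$ with probability $1/2$. The evidence is $\mathsf{one}(1)=1$ and $\mathsf{one}(0)=0$. Represent each variable of $\mathbf Y_0$ by a root proposition with probability $1/2$, and each other variable $Y$ by the atom $\mathsf{one}(Y)$. Convex combinations express $\varphi$ as a 0/1-valued formula $\Phi_k$ of polynomial size.

Put $\theta_j=q_j/2^{|\mathbf Y_j|}$, and for $j=k,\dots,1$ define

$$\Phi_{j-1}=\mathsf{majority}\bigl\{\tfrac12\Phi_j+\tfrac12(1-\theta_j)\ \big|\ \mathbf Y_j\bigr\}.$$

This equals 1 exactly when $\Phi_j=1$ for at least $q_j$ tuples. The arguments take at most two values, so there are at most $(L+1)^2$ equivalence classes, and we may take $\Delta=1$. Add a proposition $\mathsf{sat}$ with formula $\Phi_0$. The nesting level is $k$, and (2) is true if and only if $\mathbb P(\mathsf{sat}=1\mid\mathcal E)\ge\theta_0$. The reduction remains polynomial when $k$ is unbounded. □

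Majority is the threshold of a mean. Theorem 17 of [17] states the class for $k$ nested threshold–mean pairs as $\mathrm C_k\mathrm P$. With the definitions above the index is $k+1$, as the PP-complete case $k=0$ shows.

Completeness gives a concrete sense in which majority is universal. Any inference problem covered by Theorem 14 can be translated in polynomial time into one that has the same answer, obeys the same nesting bound, and uses majority alone.

### 5.2. RBNs with only one of the two restrictions

The next result refines the construction of [17, Theorem 19]. It shows that the exponential complexity found there has two independent sources.

**Theorem 15.** *Inference is EXP-hard with a two-element domain, arity at most one, nesting level one and a fixed 0/1-valued combination function, in each of these cases:*

*(a) the function runs in time polynomial in its argument list, and Assumption 6 holds;*

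*(b) the function runs in time polynomial in its histogram, and memory is unrestricted.*

**Proof.** By padding, some EXP-complete language is decided by a machine that takes at most $2^t$ steps on inputs $w$ of length $t$. Encode $w$ by the positive rational $q$ with binary expansion $0.w1$. In both cases, the combination function decodes $w$ from its largest argument, simulates the machine for a certain number of steps, and returns 1 if it accepts. It returns 0 otherwise, including on malformed arguments.

For (a), simulate for as many steps as there are arguments, and use the expression $f\{q\mid Y_1,\dots,Y_t\}$. It has $2^t$ arguments, all equal, so the memory is at most $t+1$.

For (b), simulate for as many steps as there are *distinct* arguments. This takes time polynomial in the histogram. With $\mathsf{one}$ and its evidence as before, use

$$f\Bigl\{q\cdot\Bigl(1-\sum_{j=1}^t2^{-j}\,\mathsf{one}(Y_j)\Bigr)\ \Big|\ Y_1,\dots,Y_t\Bigr\}.$$

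The sum is an iterated convex combination. There are $2^t$ distinct arguments, and the largest is $q$.

In either case, a proposition with this formula has conditional probability 1 if $w$ is in the language, and 0 otherwise. □

## 6. On sums in commutative semigroups and semirings

Mauá and Cozman [17, Section 6] discuss #P-easiness as one way to classify functions whose values are not counts. Theorem 7 gives that class an algebraic description.

**Corollary 16.** *Given circuits for a commutative and associative operation $\oplus$ on $\{0,1\}^b$ and for a map $i\mapsto x_i$ from $\{0,1\}^m$ to $\{0,1\}^b$, computing $\bigoplus_i x_i$ is #P-easy. Conversely, every #P-easy function is computable in polynomial time with one evaluation of such a sum.*

**Proof.** The first statement follows from Example 2 and Theorem 7. For the second, let $x_i$ indicate whether computation path $i$ accepts, and use addition modulo $2^{m+1}$. □

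Each of the two laws matters. Without commutativity the problem is PSPACE-hard [3]. Without associativity, evaluating a balanced tree of operations is PSPACE-hard, because a tree of commutative NAND gates can evaluate a quantified Boolean formula.

Next fix a semiring whose elements are encoded injectively as strings. The *sum-of-products* problem asks for the sum, over all assignments to variables with a listed finite domain, of a product of factors given as tables [6]. *Algebraic model counting* asks for the sum, over the models of a propositional formula, of the product of the labels of the true literals [14]. The conditions below are of the kind used in [6] to define efficient encodings.

**Corollary 17.** *Suppose that both semiring operations take polynomial time. Suppose also that there is a polynomial $p$ such that any $t$ elements of length at most $b$ have a product of length at most $p(b+t)$ and a sum of length at most $p(b+\log_2t)$. Then the sum-of-products problem and algebraic model counting are #P-easy.*

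**Proof.** Let $x_i$ be the product belonging to assignment $i$, or $\bot$ if $i$ does not contribute to the sum. It is computable in polynomial time and has length at most some polynomial bound $b$. Let $f$ be summation, and take $p$ to be increasing. The size and sum of a multiset determine its equivalence class, so the memory is $O(p(b+m)+m)$. Repeated doubling evaluates a histogram in polynomial time, since every intermediate result is a sum of at most $2^m$ terms. Now apply Theorem 7. □

The proof uses neither distributivity nor any assumption on the generators of the semiring.

Our argument also applies to semigroups given explicitly. Fleischer [8] showed that deciding whether an element is *some* sum of given generators of a commutative semigroup has constant-depth circuits of quasipolynomial size. Computing the sum of a *given* list needs more, as it includes parity. One layer of majority gates is enough.

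**Corollary 18.** *Given the table of a commutative semigroup with $N$ elements and a list of $N$ elements, the sum of the list is computable by constant-depth circuits of size $2^{(\log N)^{O(1)}}$, built from unbounded fan-in AND and OR gates, negations, and one layer of majority gates.*

**Proof.** Let $A\equiv B$ now mean that $A$ and $B$ have the same size and the same sum. The existence of a reserve and Lemma 11 use only preservation of size, property (1) and the number of classes. They therefore apply with $m,n=O(\log N)$. By Carathéodory's theorem and rounding, Lemma 11 can be applied with at most $d$ nonzero coefficients $c_h$, each at most $N$.

A triple $(G,C,K)$, a pair $(A,B)$, and a choice of such coefficients together with $\rho$ each have a description of polylogarithmic length. For a fixed description, an equivalence test or the sum of $X'$ is computed by a decision tree that reads polylogarithmically many input bits. It thus has a disjunctive normal form of quasipolynomial size.

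For all triples in parallel, the circuit checks (R1) and (R2) and computes the vectors $v_i$. A layer of majority gates compares each counter of Section 4.5 with each possible value. The circuit then tests $V=\rho+\sum_hc_hv_h$ for all choices of coefficients and of $\rho$ with $\|\rho\|_\infty\le d$. When $J$ is empty it simply takes $X'=[C]$. Some choice passes, and every passing choice gives an $X'$ with the correct sum. Each output bit is the OR of the corresponding bits of these sums. □

## 7. Conclusion

We have shown that a combination function with polynomial memory and a polynomial-time algorithm on histograms can be evaluated with one #P query. For listed domains, bounded arity and finite precision, this determines the complexity of inference for the whole class of such functions at every nesting level. The same theorem reduces exponentially long sums in commutative semigroups given by circuits to counting.

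The conditions are sufficient, but an individual function can be easy without satisfying them. The median needs large memory, yet binary search computes it with counting queries. Assumption 13 also excludes exact noisy-or when its value has exponentially many digits, and means whose possible values have no short common denominator. Our reduction passes through the polynomial hierarchy, so it does not by itself give a practical inference algorithm.

Two questions remain open. The first is whether Theorem 7 extends, with polynomially many queries, to functions that have small memory only when several passes over the arguments are allowed. The second is whether the circuits of Corollary 18 can be made polynomial in size.
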